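# The false alarm exponent of mean-field message passing for multiple change points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amini and Nguyen proposed a fast mean-field approximation to the posterior of change points in a network. We determine what happens when this approximate posterior is thresholded at $1-\alpha$ to raise an alarm. On every graph, under a regularity condition, the false alarm probability is $\alpha^{\kappa+o(1)}$, where $\kappa\in(0,1]$ solves a spectral equation. Restoring the level $\alpha$ multiplies the detection delay by $1/\kappa$. On trees we compute the worst exponent over all priors, and show that it is approached as changes become rare, with an exact second-order term. We also give two sharp criteria. The exponent equals one for all priors if and only if the order-2 Rényi divergence of each incident edge is at most the Chernoff information of the neighbor at its other end. It equals one for all observation densities if and only if each neighbor has prior hazard rate at least $1/2$.

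## 1 Introduction

In Bayesian change point detection, the posterior probability is both a test statistic and an error guarantee. A rule that stops when the posterior probability of a change reaches $1-\alpha$ has false alarm probability at most $\alpha$ [1]. This remains true in a network with a change point at each node and shared measurements on the edges [2]. There, however, the known exact updates have a cost that grows with time, or exponentially with the number of nodes. Amini and Nguyen [3] therefore studied an algorithm which replaces the joint posterior by the product of its marginals at every step. Under conditions on the priors and the signal strengths, they proved that it converges geometrically to the truth after all changes have occurred.

In this paper we ask whether the approximate posterior is still an error guarantee. This depends on its rare excursions before the change, about which convergence results say nothing. We show that the guarantee can fail by a power of $\alpha$, and we identify the power. For example, at the center of a star with three leaves and identical Gaussian streams, the exponent tends to $1/4$ as changes become rare. After its threshold is corrected, the rule is then asymptotically four times slower than one that ignores the network.

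The mechanism is as follows. Suppose that node $k$ has changed, its neighbor $j$ has not, and the algorithm believes the reverse. At each step it credits the shared measurement to $j$, and gives none of the credit to $k$. The error grows for as long as the private data of $k$ remain misleading. The exponent balances the evidence gained by $j$ against the probability of such a run.

The closest earlier works are [2], which treats the exact rule, and [3]. Neither bounds the false alarm probability of the approximate rule. The algorithm is a fully factored Boyen–Koller filter, but the analysis in [4] concerns expected relative entropy and does not give tail exponents. Describing a crossing exponent as the root of a cumulant generating function is the classical Cramér–Lundberg method [5]. Cooper and Meyn [6] apply it to mismatched CUSUM statistics whose increments are fixed functions of the observations. Our increments are instead produced by a nonlinear filter which is coupled to the statistic and has no irreducibility on its compactified state space. The balance described above resembles that of pinning models [7]. Our second-order term comes from confining a random walk to a strip [8], as does the Brunet–Derrida correction [9].

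Section 2 describes the model and the algorithm. Section 3 states the result for general graphs, and Section 4 gives the explicit results for trees. The main proofs are in Sections 5 and 6, with two auxiliary arguments in the appendices.

## 2 The approximate algorithm as a recursion on odds

Let $G=(V,E)$ be a finite simple graph, and let $\partial i$ be the set of neighbors of $i$. The change points $\lambda_i\in\{1,2,\dots\}$ are independent and geometric with parameters $\rho_i\in(0,1)$. Put
$$\bar\rho_i=1-\rho_i,\qquad q_i=-\log\bar\rho_i,\qquad Z_i^n=1\{\lambda_i\le n\},\qquad Z_{ik}^n=Z_i^n\vee Z_k^n .$$
Each $e\in V\cup E$ carries a stream $(X_e^n)_{n\ge1}$. Given the change points, all observations are independent. The density of $X_e^n$ is $f_e$ if $Z_e^n=1$ and $g_e$ otherwise. Define
$$L_e^n=\frac{f_e(X_e^n)}{g_e(X_e^n)},\qquad \psi_e(s)=\log\int f_e^{1+s}g_e^{-s},\qquad I_e=\psi_e'(0).$$
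Thus $I_e$ is the Kullback–Leibler divergence, and $\psi_e(1)$ is the Rényi divergence of order 2. We always assume:

**(A1)** The laws $f_e$ and $g_e$ are mutually absolutely continuous, each $\psi_e$ is finite on $\mathbb R$, and $I_i>0$ for $i\in V$.

The next condition is used only where stated. Gaussian mean shifts satisfy both.

**(A2)** For each $i\in V$, the variable $\log L_i^n$ has an almost everywhere positive density on $\mathbb R$.

We write the algorithm of [3] in terms of the approximate odds $R_i^n$ that $\lambda_i\le n$. Start with $R_i^0=0$. At time $n$, set $\hat R_i^n=(R_i^{n-1}+\rho_i)/\bar\rho_i$, and let $R_i^n$ be the odds of $z_i=1$ under
$$\widetilde P_n(z)\ \propto\ \prod_{i\in V}\frac{(\hat R_i^nL_i^n)^{z_i}}{1+\hat R_i^n}\prod_{ik\in E}(L_{ik}^n)^{z_i\vee z_k},\qquad z\in\{0,1\}^V. \tag{1}$$
On a tree, sum-product computes these marginals in $O(|V|)$ operations. On other graphs we also take the exact marginals of (1).

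For fixed data, the update extends continuously to $[0,\infty]^V$. Finite coordinates stay finite. If $R_i=\infty$, it stays infinite, and the other nodes run the algorithm on $G-i$.

Let $\langle\cdot\rangle_i$ denote expectation under the version of (1) in which node $i$ and its edges are deleted. Summing (1) separately over $z_i=1$ and $z_i=0$ gives the usual cavity identity
$$R_i^n=\hat R_i^nL_i^nM_i^n,\qquad \frac1{M_i^n}=\Big\langle\prod_{k\in\partial i}(L_{ik}^n)^{z_k-1}\Big\rangle_i . \tag{2}$$
The law $\langle\cdot\rangle_i$ does not involve the current data of $i$ or its edges. If $Z_i^n=1$, all those edges are post-change, so each $1/L_{ik}^n$ has mean one. Hence
$$\mathbb E\big[1/M_i^n\ \big|\ \text{change points, past data},\ L_i^n\big]=1\quad\text{on }\{Z_i^n=1\}. \tag{3}$$

Finally, let $Y^n=\sum_e|\log L_e^n|$, which has all exponential moments. We have
$$|\log (L_i^nM_i^n)|\le Y^n,\qquad \big|1/M_i^n-1\big|\le e^{2Y^n}\sum_{k\in\partial i}1/\hat R_k^n . \tag{4}$$
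The first bound is immediate from (2). For the second, the product in (2) equals one unless some $z_k=0$, and it always differs from one by at most $e^{Y^n}$. Applying (2) on $G-i$ gives $\langle1-z_k\rangle_i\le e^{Y^n}/\hat R_k^n$.

## 3 General false alarm theory

Fix a node $j$. For a nominal level $\alpha$, put $b=\log((1-\alpha)/\alpha)$ and
$$\tau(\alpha)=\inf\{n\ge1:R_j^n\ge e^b\},\qquad \mathrm{PFA}(\alpha)=\mathbb P(\tau(\alpha)<\lambda_j).$$
Let $\underline\kappa$ and $\overline\kappa$ be the lower and upper limits of $\log \mathrm{PFA}(\alpha)/\log\alpha$ as $\alpha\to0$. We call the rule *calibrated* if both equal one, that is, if $\mathrm{PFA}(\alpha)=\alpha^{1+o(1)}$.

Let $\mathbb P^\circ$ be the law under which $\lambda_j=\infty$ and the other change points keep their priors. Decomposing on the value of $\tau$ gives
$$\mathrm{PFA}(\alpha)=\mathbb E^\circ\big[\bar\rho_j^{\,\tau(\alpha)}\big],\qquad \bar\rho_j^{\,\infty}:=0. \tag{5}$$
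The state of the rest of the network is $\xi^n=(Z_i^n,R_i^n)_{i\ne j}$. It lies in the compact space $\mathcal X=\{0,1\}^{V\setminus j}\times[0,\infty]^{V\setminus j}$. Under $\mathbb P^\circ$, the pair $(R_j^n,\xi^n)$ is a Markov chain. Write $\mathbb E_{R,\xi}$ for expectation when it starts from $(R,\xi)$, and define
$$\mathcal T_s\varphi(\xi)=\mathbb E_{\infty,\xi}\big[(M_j^1)^s\varphi(\xi^1)\big],\qquad F(s)=\lim_{n\to\infty}\frac1n\log\|\mathcal T_s^n1\|_\infty .$$
By dominated convergence, $\mathcal T_s$ is a bounded positive operator on $C(\mathcal X)$. Its spectral radius is $e^{F(s)}$. It measures the evidence sent to $j$ by a network that is already convinced that $j$ has changed.

The function $F$ is finite and convex, with $F(0)=0$. It is nonnegative, because $M_j=1$ when all odds are infinite. Put
$$\Lambda(s)=(s-1)q_j+\psi_j(s-1)+F(s). \tag{6}$$
This function is convex, with $\Lambda(0)=-q_j<0$ and $\Lambda(1)=F(1)\ge0$. It therefore has a unique positive root $\kappa\in(0,1]$, and $\kappa=1$ exactly when $F(1)=0$.

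**Theorem 1.** *On every graph, $\kappa\le\underline\kappa\le\overline\kappa\le1$. If (A2) holds, then*
$$\mathrm{PFA}(\alpha)=\alpha^{\kappa+o(1)}\qquad(\alpha\to0).$$

The proof is in Section 5. The exponent also determines the cost of correcting the threshold. Appendix A shows that
$$\mathbb E(\tau(\alpha)-\lambda_j)_+\sim\frac{|\log\alpha|}{q_j+I_j}. \tag{7}$$
Let $\mathsf D(\alpha)$ be the infimum of $\mathbb E(\tau(\alpha')-\lambda_j)_+$ over the nominal levels $\alpha'$ with $\mathrm{PFA}(\alpha')\le\alpha$. Since $\mathrm{PFA}$ is positive and monotone, Theorem 1 and (7) give the following.

**Corollary 1.** *As $\alpha\to0$, every limit point of $(q_j+I_j)\mathsf D(\alpha)/|\log\alpha|$ lies in $[1/\overline\kappa,1/\underline\kappa]$. Under (A2),*
$$\mathsf D(\alpha)\sim\frac1\kappa\cdot\frac{|\log\alpha|}{q_j+I_j}.$$

For comparison, Shiryaev's rule on the private data of $j$ is the case $E=\emptyset$. It has level $\alpha$ and delay (7). For bounded log-likelihood ratios, it is shown in [2] that this delay is first-order optimal among all rules on the network.

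## 4 Explicit exponents on trees

Suppose that $G$ is a tree. Each $k\in\partial j$ then lies in its own component of $G-j$, which we call its branch. When $R_j=\infty$, the branches evolve independently, and (2) becomes
$$M_j^n=\prod_{k\in\partial j}m_k^n,\qquad m_k^n=\frac{1+R_k^n}{R_k^n+1/L_{jk}^n}. \tag{8}$$
Consequently $F=\sum_{k\in\partial j}F_k$, where $F_k$ is defined like $F$ using only the branch of $k$.

For $k\in V$, the function $\psi_k$ is strictly convex and vanishes at $-1$ and $0$. Let $-t_k\in(-1,0)$ be its minimizer, and put
$$C_k=-\psi_k(-t_k),\qquad v_k=\psi_k''(-t_k).$$
The number $C_k$ is the Chernoff information of the private stream of $k$. For $U\subset\partial j$, define
$$\Lambda_U(s)=\psi_j(s-1)+\sum_{k\in U}\big(\psi_{jk}(s)-C_k\big),\qquad v_U=\sum_{k\in U}v_k .$$
The next two propositions are proved in Section 6.

**Proposition 1.** *Let $G$ be a tree, $k\in\partial j$ and $s\in[0,1]$.*

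*(a) $F_k(s)\le(\psi_{jk}(s)-C_k)_+$.*

*(b) $F_k(1)\le(\log(\bar\rho_k/\rho_k))_+$.*

*(c) As $\ell=\log(1/\rho_k)\to\infty$, uniformly in $s$ and in the other priors,*
$$F_k(s)\le\Big(\psi_{jk}(s)-C_k-\frac{\pi^2v_k}{2\ell^2}\Big)_++o(\ell^{-2}).$$

**Proposition 2.** *(a) On any graph, let $k\in\partial j$, $\varepsilon>0$ and $A=(\varepsilon+\rho_k)/\bar\rho_k$. With $X_k\sim g_k$ and $X_{jk}\sim f_{jk}$ independent,*
$$e^{F(1)}\ge\mathbb E\left[\frac{1\{AL_k<\varepsilon\}}{A+1/(L_kL_{jk})}\right]. \tag{9}$$

*(b) Let $G$ be a tree, and let all priors have parameter $\rho=e^{-\ell}$. Fix $\eta>0$ and a nonempty $U\subset\partial j$. For all large $\ell$, we have $\overline\kappa\le s$ whenever $s\in(0,1]$ satisfies*
$$(s-1)q_j+\Lambda_U(s)>(1+\eta)\frac{\pi^2v_U}{2\ell^2}.$$

### 4.1 The worst prior

Define
$$\Lambda_*(s)=\max_{U\subset\partial j}\Lambda_U(s)=\psi_j(s-1)+\sum_{k\in\partial j}\big(\psi_{jk}(s)-C_k\big)_+ . \tag{10}$$
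This convex function vanishes at $0$, is negative just to the right of $0$, and is nonnegative at $1$. Let $\kappa_*$ be its unique root in $(0,1]$.

**Theorem 2.** *Let $G$ be a tree. Then $\underline\kappa\ge\kappa_*$ for every choice of priors. If $\kappa_*<1$ and all priors have parameter $\rho\to0$, then both $\underline\kappa$ and $\overline\kappa$ are*
$$\kappa_*+\frac{c_*+o(1)}{\log^2\rho},\qquad\text{where}\quad c_*=\min_{U:\ \Lambda_U(\kappa_*)=0}\ \frac{\pi^2v_U}{2\Lambda_U'(\kappa_*)}\in(0,\infty).$$

Thus $\kappa_*$ is the infimum of the exponent over priors. It involves only $j$, its edges and its neighbors. Condition (A2) is not needed.

*Proof.* Proposition 1(a) gives $\Lambda\le\Lambda_*$ on $[0,1]$. Hence $\kappa\ge\kappa_*$, and Theorem 1 gives the first claim.

Suppose that $\kappa_*<1$, and call $U$ active if $\Lambda_U(\kappa_*)=0$. An active set is nonempty, since $\psi_j(\kappa_*-1)<0$. It therefore has $\Lambda_U(0)<0$, and convexity gives $\Lambda_U'(\kappa_*)>0$. So $c_*\in(0,\infty)$.

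Let $\ell=\log(1/\rho)$ and $s=\kappa_*+c/\ell^2$. Since $q_j=O(e^{-\ell})$, Proposition 1(c) gives
$$\limsup_{\ell\to\infty}\ell^2\Lambda(s)\le\max_{U\text{ active}}\Big(c\,\Lambda_U'(\kappa_*)-\frac{\pi^2v_U}2\Big).$$
If $c<c_*$, the right side is negative, so $\underline\kappa\ge\kappa>s$ for large $\ell$. If $c>c_*$, apply Proposition 2(b) with a set $U$ attaining $c_*$ and with $\eta$ small. This gives $\overline\kappa\le s$ for large $\ell$. ∎

### 4.2 Two criteria for calibration

**Theorem 3.** *Let $G$ be a tree.*

*(a) Fix the densities. The rule at $j$ is calibrated for all priors if and only if*
$$\log\int f_{jk}^2/g_{jk}\ \le\ C_k\qquad\text{for every }k\in\partial j .$$

*(b) Fix the priors. The rule at $j$ is calibrated for all densities satisfying (A1) if and only if*
$$\rho_k\ge1/2\qquad\text{for every }k\in\partial j .$$

*Proof.* The condition in (a) says that $\Lambda_*(1)=0$, that is, $\kappa_*=1$. So (a) follows from Theorems 1 and 2.

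If the condition in (b) holds, Proposition 1(b) gives $F(1)=0$, and Theorem 1 applies. Conversely, suppose that $\rho_k<1/2$, and choose $\varepsilon$ so that $A<1$ in (9). Let every stream be a Gaussian mean shift. Send the shift on the edge $jk$ to infinity, and then the shift at $k$. The right side of (9) tends to $1/A>1$. Thus $F(1)>0$ for some finite shifts, and Theorem 1 gives $\overline\kappa=\kappa<1$. ∎

If all streams have the same pair of densities, the condition in (a) fails at every node that has a neighbor. Indeed, convexity gives $C_k\le t_kI_k<I_k\le\psi_k(1)$.

With equal priors and $|V|\ge2$, the convergence condition $\sum_i\bar\rho_i\le1$ of [3] forces $\rho\ge1/2$. On trees, it therefore confines attention to the range that is calibrated for all densities.

### 4.3 Gaussian examples

For a unit-variance Gaussian stream with mean shift $\mu_e$, we have $\psi_e(s)=\mu_e^2s(s+1)/2$. At a node, $C_k=\mu_k^2/8$ and $v_k=\mu_k^2$. The criterion of Theorem 3(a) becomes $8\mu_{jk}^2\le\mu_k^2$. By (10), $\kappa_*\to0$ as any one $\mu_{jk}\to\infty$. A sufficiently accurate shared sensor can thus make the delay factor in Corollary 1 arbitrarily large.

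**Example 1.** Let all shifts be equal, and let $j$ have degree $d\ge1$. Solving (10) gives
$$\kappa_*=\frac{\sqrt{2d^2-d+1}-(d-1)}{2(d+1)},$$
whatever the size of the shift. This equals $1/\sqrt8$ at a leaf. At the center of the four-node star simulated in [3], the exponent is
$$\frac14+\frac{3\pi^2/4+o(1)}{\log^2\rho}.$$
The convergence is slow, and the expansion does not determine the exponent at the value $\rho=0.1$ used there.

**Example 2.** Calibration can also fail at $\rho=0.1$. Take all shifts equal to $4$, on any graph in which $j$ has a neighbor $k$. In (9), choose $\varepsilon=1/8$, so that $A=1/4$ and $W=\log(L_kL_{jk})\sim N(0,32)$. By symmetry,
$$\mathbb E\frac1{1/4+e^{-W}}=\mathbb E\frac{1/4+\cosh W}{17/16+\frac12\cosh W}.$$
The last integrand is always at least $0.8$. It is at least $1.36$ when $|W|\ge2$, which has probability above $0.72$. So the expectation exceeds $1.2$. The indicator in (9) removes at most $4\,\mathbb P(L_k\ge1/2)<0.14$. Hence $e^{F(1)}>1.06$ and $\kappa<1$.

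## 5 Proof of Theorem 1

We first bound the false alarm probability from above. Fix $0<s<\kappa$, and choose $a>F(s)$ with $(s-1)q_j+\psi_j(s-1)+a<0$. The series $\varphi=\sum_{n\ge0}e^{-an}\mathcal T_s^n1$ converges uniformly. Thus $\varphi$ is continuous, $\varphi\ge1$, and $\mathcal T_s\varphi\le e^a\varphi$.

The function $\Gamma(R,\xi)=\mathbb E_{R,\xi}[(L_j^1M_j^1)^s\varphi(\xi^1)]$ is continuous on the compact space $[0,\infty]\times\mathcal X$. When $R=\infty$, the variable $L_j^1$ is independent of $(M_j^1,\xi^1)$, so $\Gamma(\infty,\xi)\le e^{\psi_j(s-1)+a}\varphi(\xi)$. It follows that there are $\beta<1$ and $B<\infty$ such that, for all finite $R$ and all $\xi$,
$$\bar\rho_j\,\mathbb E_{R,\xi}\big[(R_j^1)^s\varphi(\xi^1)\big]=\bar\rho_j^{\,1-s}(R+\rho_j)^s\,\Gamma(R,\xi)\le\beta R^s\varphi(\xi)+B .$$
Hence $w_n=\bar\rho_j^{\,n}\mathbb E^\circ[(R_j^n)^s\varphi(\xi^n)]$ satisfies $w_n\le\beta w_{n-1}+B\bar\rho_j^{\,n-1}$ and is summable. By (5) and Markov's inequality,
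$$\mathrm{PFA}(\alpha)\le\sum_n\bar\rho_j^{\,n}\,\mathbb P^\circ(R_j^n\ge e^b)\le e^{-sb}\sum_nw_n .$$
This proves $\underline\kappa\ge\kappa$.

For the lower bound, the difficulty is that $F$ involves infinite odds, which the algorithm never attains. We look for a set of states that produces the required growth and survives a perturbation to finite odds. In what follows, $Z^n$ stands for $(Z_i^n)_{i\ne j}$.

Fix $s>0$. Consider pairs $(S,\zeta)$ with $S\subset V\setminus j$ and $\zeta\in\{0,1\}^{V\setminus j}$, where $\zeta_i=1$ for $i\notin S$. Start the chain from $Z^0=\zeta$, $R_S^0=x$, and $R_i^0=\infty$ for all $i\notin S$, including $j$. Define
$$\mathcal A_{S,\zeta}\varphi(x)=\mathbb E\big[(M_j^1)^s\varphi(R_S^1);\ Z^1=\zeta\big],\qquad x\in[0,\infty]^S .$$
A *trap of rate $a$* consists of such a pair, an integer $T\ge1$, and a nonempty bounded relatively open set $O\subset[0,\infty)^S$, such that
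$$\mathcal A_{S,\zeta}^T1_O\ge e^{aT}\quad\text{on }\overline O. \tag{11}$$
By iteration, (11) also holds for every multiple of $T$. In particular $F(s)\ge a$. For $K\le\infty$, let
$$\mathcal G_K=\{Z=\zeta,\ R_S\in\overline O,\ R_i\in[K,\infty]\text{ for all }i\notin S\}.$$
The trap is *reachable* if, for every finite $K$, the algorithm visits $\mathcal G_K$ with positive $\mathbb P^\circ$-probability.

**Lemma 1.** *Suppose that there is a reachable trap of rate $a$ with $(s-1)q_j+\psi_j(s-1)+a>0$. Then $\overline\kappa\le s$.*

**Lemma 2.** *Under (A2), there is a reachable trap of every rate $a<F(s)$.*

These lemmas finish the proof. First take $S=\emptyset$ and $\zeta\equiv1$, which is a trap of rate $0$. It is reachable: if $L_e^t\ge1$ for all $e$ and all $t\le n$, then (2) gives $R_i^n\ge\bar\rho_i^{-n}-1$ for all $i$. Lemma 1 now applies to every $s>1$, so $\overline\kappa\le1$. Under (A2), every $s>\kappa$ has $\Lambda(s)>0$, and the two lemmas give $\overline\kappa\le s$. ∎

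### 5.1 Proof of Lemma 1

For $i\notin S$, put $\Delta_i=\sum_{n=1}^T(q_i+\log(L_i^nM_i^n))$. By (2), $R_i^T\ge e^{\Delta_i}R_i^0$. Let $\mathcal E_0=\{Z^T=\zeta,\ R_S^T\in O\}$.

First start the chain in $\mathcal G_\infty$. Then $L_j$ influences neither $M_j$ nor $R_S$, so
$$\bar\rho_j^{\,T}\,\mathbb E[e^{s\Delta_j};\mathcal E_0]\ge\exp\big\{T\big((s-1)q_j+\psi_j(s-1)+a\big)\big\}. \tag{12}$$
Replacing $T$ by a multiple makes the right side as large as we wish.

Condition on $Z^T=\zeta$ and on the data of the nodes and edges contained in $S\cup\{j\}$. This determines $\Delta_j$, $\mathcal E_0$, and the cavity laws $\langle\cdot\rangle_i$ for $i\notin S\cup\{j\}$. The streams of such an $i$ and of its edges are post-change and independent of the conditioning. By (2), the conditional mean of $e^{-\Delta_i}$ is $\bar\rho_i^{\,T}$. So all these $\Delta_i$ are positive with conditional probability at least $1-\sum_i\bar\rho_i^{\,T}$, which exceeds $1/2$ for large $T$.

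Now let
$$\mathcal E=\mathcal E_0\cap\{1<\Delta_j<D\}\cap\{\Delta_i>0\text{ for all }i\notin S\cup\{j\}\}.$$
Discarding $\{\Delta_j\le1\}$ removes at most $e^s$ from the left side of (12). By (4), discarding $\{\Delta_j\ge D\}$ removes an amount that tends to zero uniformly as $D\to\infty$. Choosing $T$ and then $D$ large, we get $\bar\rho_j^{\,T}\mathbb E[e^{s\Delta_j};\mathcal E]\ge2$ throughout $\mathcal G_\infty$.

For fixed change points and data, $R_S^T$ and the $\Delta_i$ are continuous functions of the initial odds. The conditions that $\mathcal E$ imposes on them are open. By Fatou's lemma, the last expectation is lower semicontinuous in the initial odds. The compact sets $\mathcal G_K$ decrease to $\mathcal G_\infty$, so for some finite $K\ge1$,
$$\bar\rho_j^{\,T}\,\mathbb E[e^{s\Delta_j};\mathcal E]\ge1\quad\text{throughout }\mathcal G_K. \tag{13}$$
On $\mathcal E$, a chain started in $\mathcal G_K$ is again in $\mathcal G_K$ at time $T$.

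Let $\sigma_u=\inf\{n\ge0:R_j^n\ge e^uR_j^0\}$. Let $p(u)$ be the infimum of $\mathbb E[\bar\rho_j^{\,\sigma_u}]$ over starting points in $\mathcal G_K$ with finite odds. We claim that $p(u)\ge e^{-s(u+D)}$ for $u\ge-D$. This is clear for $u\le0$, where $p(u)=1$. For $u>0$, use induction on $\lceil u\rceil$. The Markov property at time $T$ and (13) give
$$\mathbb E[\bar\rho_j^{\,\sigma_u}]\ge\bar\rho_j^{\,T}\,\mathbb E[p(u-\Delta_j);\mathcal E]\ge e^{-s(u+D)} .$$
Finally, reachability and (5) give $\mathrm{PFA}(\alpha)\ge c\,p(b)$, with $c>0$ independent of $\alpha$. ∎

### 5.2 Proof of Lemma 2

We use two standard results.

* The mean map of a minimal exponential family on a finite set is onto the interior of the mean polytope [10, Theorem 3.3].
* A bounded positive operator on the continuous functions on a compact space has a nonzero nonnegative eigenfunction for its spectral radius, provided that its essential spectral radius is strictly smaller [11].

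By the first result, for fixed edge data, the fields $y_i=\log(\hat R_iL_i)$ in (1) map continuously onto all vectors of positive finite odds. Under (A2), the fields have a positive density. Therefore, from finite odds, every nonempty open set of odds is reached in one step with positive probability. We call this *accessibility*. It holds on every induced subgraph and for every value of $Z^1$. In particular, every trap is reachable.

Since $Z^n$ is nondecreasing, $\mathcal T_s$ is block triangular, with diagonal blocks $\mathcal A_{V\setminus j,\zeta}$. Thus some $\mathcal A_{S,\zeta}$ has spectral radius $e^{F(s)}$, and none has a larger one. Choose such a pair with $|S|$ minimal. If $S=\emptyset$, then $F(s)=0$ and the empty trap suffices. Otherwise put $\mathcal A=e^{-F(s)}\mathcal A_{S,\zeta}$.

Each face $\{x_i=\infty\}$ is invariant, and on it the data of $i$ and its edges have no effect. There we have $\mathcal A_{S,\zeta}^n1\le\mathcal A_{S\setminus i,\zeta'}^n1$, where $\zeta'$ is $\zeta$ with its $i$th entry set to one. By minimality, there is an $N$ with $\mathcal A^N1<1/2$ on all these faces. By continuity, the same inequality holds outside a compact set $\mathcal C\subset[0,\infty)^S$.

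Let $\chi$ be continuous with values in $[0,1]$, equal to one on $\mathcal C$, and compactly supported in $[0,\infty)^S$. Both $M_j^1$ and $R_S^1$ are functions of the fields and the edge data. Hence
$$\mathcal A\varphi(x)=\int\Phi(y)\,\varpi(y-\log\hat x)\,dy,\qquad \hat x_i=(x_i+\rho_i)/\bar\rho_i .$$
Here $\varpi$ is the density of $(\log L_i)_{i\in S}$, and $\|\Phi\|_\infty$ is at most a constant times $\|\varphi\|_\infty$. Translation is continuous in $L^1$, so $\chi\mathcal A$ is compact by the Arzelà–Ascoli theorem. Consequently
$$\mathcal A^N=\chi\mathcal A^N+(1-\chi)\mathcal A^N$$
is a compact operator plus an operator of norm at most $1/2$. The essential spectral radius of $\mathcal A$ is therefore less than one.

We obtain a continuous $h\ge0$ with $\mathcal Ah=h$ and $\max h=1$. It vanishes on the faces, because they are invariant and $\mathcal A^N1<1/2$ there. By accessibility, it is positive on $[0,\infty)^S$. Thus $\mathcal A^N1\le\frac12+Bh$ for some $B$, and iteration gives $\mathcal A^{nN}1\le1+2B$ for all $n$.

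Put $\eta=1/(4+8B)$, $O=\{h>1/2\}$ and $\mathcal D=\{h\ge\eta\}$. Both sets are bounded, $O$ is open, and $\mathcal D$ is compact. Since $h\le1_{\mathcal D}+\eta$, on $\overline O$ we have
$$\tfrac12\le h=\mathcal A^{nN}h\le\mathcal A^{nN}1_{\mathcal D}+\tfrac14 .$$
The function $\mathcal A1_O$ is lower semicontinuous, and it is positive on $\mathcal D$ by accessibility. So it is at least some $c>0$ there. Hence $\mathcal A^{nN+1}1_O\ge c/4$ on $\overline O$ for every $n$. Taking $n$ large gives (11) for any $a<F(s)$. ∎

## 6 Proofs of Propositions 1 and 2

Fix $k\in\partial j$, and abbreviate $\rho_k,t_k,C_k,v_k$ to $\rho,t,C,v$. Write $\psi=\psi_{jk}(s)\ge0$. Let $\theta$ have the law of $1/L_k$ under $f_k$, so that $\mathbb E\theta=1$ and $\mathbb E\theta^t=e^{-C}$. Let $Q$ be the law with density $e^Cf_k^{1-t}g_k^t$. Under $Q$, the variable $\log L_k$ has mean zero and variance $v$.

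### 6.1 Reduction to one dimension

The following lemma bounds the effect of a branch of any size by an inequality in one variable. Put
$$u(r)=\frac{\bar\rho r}{1+\rho r}\le\min\{r,1/\rho\},\qquad w(r)=\min\{1+r,e^\psi\}.$$

**Lemma 3.** *Let $G$ be a tree, $s\in[0,1]$ and $a\ge0$. Suppose that $H:[0,\infty)\to(0,\infty)$ is concave and nondecreasing, and that*
$$w(r)\,\mathbb EH(u(r)\theta)\le e^aH(r)\qquad\text{for all }r\ge0. \tag{14}$$
*Then $F_k(s)\le a$.*

*Proof.* Work with $R_j=\infty$, and let $r_n=1/R_k^n$. By (2) and (8),
$$r_1=\frac{u(r_0)}{L_k^1M_k^1},\qquad m_k^1=\frac{1+r_1}{1+r_1/L_{jk}^1}.$$
Given $Z^1$, the variable $L_{jk}^1$ is independent of $r_1$.

If $Z_k^1=0$, then $L_{jk}^1$ has mean one, and $(m_k^1)^s$ is a concave function of it. So the conditional mean of $(m_k^1)^s$ is at most one. If $Z_k^1=1$, we use the bounds
$$(m_k^1)^s\le1+r_1,\qquad (m_k^1)^s\le\frac{1+r_1(L_{jk}^1)^s}{1+r_1},$$
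the second of which follows from the convexity of $x\mapsto x^{-s}$. The conditional mean is then at most $w(r_1)$.

Define a function $\varphi$ of the state of the branch. Set $\varphi=\mathbb EH(u(r)\theta)$ if $Z_k=1$, where $r=1/R_k$. Set $\varphi=B:=e^\psi H(1/\rho)$ if $Z_k=0$. By Jensen's inequality, the first value lies in $[H(0),H(1/\rho)]$.

From a state with $Z_k^0=0$,
$$\mathbb E[(m_k^1)^s\varphi(\xi^1)]\le\bar\rho B+\rho\,e^\psi H(1/\rho)=B .$$
From a state with $Z_k^0=1$, apply (14), and then (3) with Jensen's inequality:
$$\mathbb E[(m_k^1)^s\varphi(\xi^1)]\le e^a\,\mathbb EH(r_1)\le e^a\,\mathbb EH(u(r_0)\theta).$$
In both cases the result is at most $e^a\varphi(\xi^0)$. Since $\varphi$ is bounded above and away from zero, iteration proves the lemma. ∎

### 6.2 Proof of Proposition 1

For (a), fix $a>(\psi-C)_+$ and take $H(r)=\eta+r^t$ with $\eta>0$. Then $\mathbb EH(u(r)\theta)\le\eta+e^{-C}r^t$. This gives (14) when $1+r\le e^a$. For the remaining $r$, it gives (14) as soon as $e^\psi\eta\le(e^a-e^{\psi-C})(e^a-1)^t$.

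For (b), take $H(r)=\eta+r$. Since $(1+r)/(1+\rho r)\le1/\rho$,
$$(1+r)(\eta+u(r))\le\eta+(\eta+\bar\rho/\rho)\,r .$$
So (14) holds with $e^a=\max\{1,\eta+\bar\rho/\rho\}$. Let $\eta\to0$.

For (c), fix $\delta>0$; constants below may depend on $\delta$. Put
$$\omega=\frac\pi{(1+6\delta)\ell},\qquad H_0(r)=r^t\cos\big(\omega(\log r-\ell/2)\big),\qquad J=[e^{-2\delta\ell},e^{(1+2\delta)\ell}].$$
On $J$, the cosine is at least a constant $c_\delta>0$, and
$$rH_0'/H_0=t+O(\omega),\qquad r^2H_0''/H_0=t(t-1)+O(\omega).$$
For large $\ell$, therefore, $H_0$ is increasing and concave on $J$, with $rH_0'<H_0$. Let $H$ equal $H_0$ on $J$. Extend it by the tangent line on the left and by a constant on the right. Then $H$ is concave and nondecreasing, $H(0)>0$, and $H(r)\le\max\{r,e^{-2\delta\ell}\}^t$. We check (14) in three ranges.

If $r\le e^{-\delta\ell}$, Jensen's inequality bounds the left side of (14) by $(1+e^{-\delta\ell})H(r)$.

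If $r\ge e^{(1+\delta)\ell}$, then for large $\ell$ it is at most
$$e^\psi H(e^\ell)\le e^{\psi+t\ell}\le c_\delta e^{t(1+\delta)\ell}\le H(r).$$

For the remaining $r$, we have $r\theta\in J$ unless $|\log\theta|>\delta\ell$. On that event, $|H-H_0|(r\theta)\le2r^t(1+\theta^t)$. By (A1), it follows that $\mathbb EH(r\theta)=\mathbb EH_0(r\theta)+O(\ell^{-3})r^t$. Expanding the characteristic function of $\log L_k$ under $Q$ gives
$$\mathbb E\theta^{t+\mathrm i\omega}=e^{-C}\big(1-v\omega^2/2+O(\omega^3)\big).$$
Since $H(r)\ge c_\delta r^t$ in this range, we obtain
$$w(r)\,\mathbb EH(u(r)\theta)\le e^\psi\,\mathbb EH(r\theta)\le\exp\big\{\psi-C-v\omega^2/2+O(\ell^{-3})\big\}H(r).$$

Lemma 3 now gives $F_k(s)\le(\psi-C-v\omega^2/2)_++O(\ell^{-3})$, uniformly in $s\in[0,1]$ and in the other priors. Since $\delta$ is arbitrary, (c) follows. ∎

### 6.3 Proof of Proposition 2

Take $S=\{k\}$ and $\zeta\equiv1$. On any graph, we then have $R_k^n=\hat R_k^nL_k^n$ and $M_j^n=m_k^n$, with $m_k^n$ as in (8).

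For (a), take $s=1$, $T=1$ and $O=[0,\varepsilon)$. From $R_k^0\le\varepsilon$, we get $R_k^1\le AL_k$ and $m_k^1\ge1/(AL_k+1/L_{jk})$. Hence, on $\overline O$,
$$\mathcal A_{S,\zeta}1_O\ge\mathbb E_{f_k,f_{jk}}\left[\frac{1\{AL_k<\varepsilon\}}{AL_k+1/L_{jk}}\right].$$
Changing the law of $X_k$ to $g_k$ turns this into the right side of (9). The rate of a trap is at most $F(1)$, so (a) follows.

For (b), we build a trap in which $R_k$ stays well between $\rho$ and $1$. Fix $\delta\in(0,1/10)$. Let
$$x_n=\log R_k^n,\qquad T=\lceil\ell^4\rceil,\qquad O=\{R_k:|\log R_k+\ell/2|<\delta\ell\}.$$
The recursion is
$$x_n=x_{n-1}+\log L_k^n+\epsilon_n,\qquad \epsilon_n=q_k+\log(1+\rho e^{-x_{n-1}}). \tag{15}$$
Start in $\overline O$, put $\Sigma_n=\sum_{i\le n}\log L_k^i$, and consider the event
$$\mathcal B=\Big\{\max_{n\le T}|\Sigma_n|\le(\tfrac12-3\delta)\ell,\quad |x_0+\ell/2+\Sigma_T|\le\delta\ell/2\Big\}.$$
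For large $\ell$, induction on $n\le T$ shows that on $\mathcal B$,
$$\epsilon_n\le3e^{-\delta\ell}\le1/T,\qquad |x_n-x_0-\Sigma_n|\le1,\qquad -(1-\delta)\ell\le x_n\le-\delta\ell .$$
In particular $R_k^T\in O$.

We also have $(m_k^n)^s\ge(L_{jk}^n)^s(1-R_k^nL_{jk}^n)$. Given the private data of $k$, the variables $(m_k^n)^s$ are independent, and on $\mathcal B$ each has mean at least $e^\psi-O(e^{-\delta\ell})$. Therefore, for large $\ell$,
$$\mathcal A_{S,\zeta}^T1_O\ge\tfrac12e^{\psi T}\,\mathbb P(\mathcal B)\ge\tfrac12e^{(\psi-C)T-\ell}\,Q(\mathcal B). \tag{16}$$
The last step uses $d\mathbb P/dQ=e^{-CT+t\Sigma_T}$.

Mogul'skii's theorem [8] states that a centered random walk with finite step variance $v$ satisfies
$$\log Q\Big(\max_{i\le n}|\Sigma_i|\le a_n\Big)\sim-\frac{\pi^2vn}{8a_n^2}\qquad\text{if }a_n\to\infty\text{ and }a_n^2/n\to0 .$$
Apply it to the first $T-\lceil\ell^2\rceil$ steps, with half-width $(\frac12-4\delta)\ell$. By Donsker's theorem, the remaining steps complete $\mathcal B$ with probability bounded below. This bound is uniform in $x_0$ and in the intermediate position, since after division by $\ell$ both range over compact sets. Hence (16) gives a trap of rate
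$$\psi_{jk}(s)-C_k-\frac{\pi^2v_k}{2(1-8\delta)^2\ell^2}-o(\ell^{-2}),$$
uniformly in $s\in[0,1]$.

On a tree the branches are independent. The product of these traps over $k\in U$ is therefore a trap with $S=U$, whose rate is the sum of the rates. Appendix B shows that it is reachable. Choose $\delta$ with $(1-8\delta)^{-2}<1+\eta$, and apply Lemma 1. ∎

## Appendix A. Proof of (7)

Condition on all the change points $\lambda$. For $n\ge\lambda_i$, equations (2) and (3) show that the conditional mean of $1/R_i^n$ given the past is $1/\hat R_i^n$. This is at most both $\bar\rho_i/R_i^{n-1}$ and $1/\rho_i$. Hence
$$\mathbb E\big[1/R_i^{\lambda_i+n}\mid\lambda\big]\le\bar\rho_i^{\,n}/\rho_i\qquad(n\ge0). \tag{17}$$
By the Borel–Cantelli lemma, almost surely every $1/R_i^n$ decays exponentially, and $Y^n=o(n)$. Then (4) gives $M_j^n\to1$, so
$$\log R_j^n-\log R_j^{n-1}=q_j+\log L_j^n+o(1).$$
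The strong law gives $n^{-1}\log R_j^n\to q_j+I_j$. Therefore $(\tau-\lambda_j)_+/b\to1/(q_j+I_j)$ almost surely.

By (17) and Markov's inequality, $\mathbb P(\tau-\lambda_j>n)\le e^b\bar\rho_j^{\,n}/\rho_j$. So the variables $(\tau-\lambda_j)_+/b$, for $b\ge1$, are uniformly integrable, and (7) follows. ∎

## Appendix B. Reachability of the trap in Section 6.3

Choose $B>1$, independent of $\ell$, so that the following events have positive probability: $\{0\le\log L_e\le B\}$ for every stream $e$, and both $\{1/B\le\log L_k\le B\}$ and $\{-B\le\log L_k\le-1/B\}$ for every $k\in U$. This is possible by (A1).

Condition on $\lambda_i=1$ for all $i\ne j$. At each step, require $0\le\log L_e^n\le B$ for every $e\notin U$. For $k\in U$, require $1/B\le|\log L_k^n|\le B$, with negative sign exactly when $\log R_k^{n-1}>-\ell/2$. Over any finite time, these requirements have positive probability.

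Along such a path, every $M_i^n\ge1$. Thus $R_i^n\ge\bar\rho_i^{-n}-1$ for $i\notin U$. No two nodes of $U$ are adjacent, and $Y^n$ is bounded. By (4), after a deterministic time we have $0\le\log M_k^n\le1/(4B)$ for all $k\in U$.

The variable $x_n=\log R_k^n$ follows (15) with the extra term $\log M_k^n$. For large $\ell$, we have $\epsilon_n\le1/(4B)$ whenever $x_{n-1}\ge-\ell/2$. From that deterministic time on, a step starting above $-\ell/2$ decreases $x_n$ by an amount between $1/(2B)$ and $B$. A step starting at or below $-\ell/2$ increases it by at least $1/B$. Since $\hat R_k^n$ is increasing in $R_k^{n-1}$, such a step ends below $-\ell/2+B+1$.

Hence $x_n$ enters the interval $|x+\ell/2|\le B+1$ within a bounded time and stays there. For large $\ell$, this puts $R_k^n$ in $O$ for all $k\in U$, while all other odds tend to infinity. So every $\mathcal G_K$ with $K<\infty$ is visited with positive probability. ∎
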